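# Rank Two Suffices for Asymptotically Maximal Nonsymmetric CP-Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonsymmetric cp-rank of a square matrix is the cp-rank of the completely positive matrix nearest to it in the Frobenius norm. We ask whether it can be bounded in terms of the rank or the nonnegative rank, as the ordinary cp-rank can. For matrices of rank one, it is at most two. For real matrices of rank two and order $n$, it can be as large as $n^2/2-O(n^{3/2})$, which is asymptotically the largest value possible for any matrix of this order. The same growth is attained by entrywise nonnegative matrices with only four nonzero rows.

**Keywords** Completely positive matrices · Nonsymmetric cp-rank · Nonnegative rank · Metric projection

**Mathematics Subject Classification** 15B48 · 15A23 · 90C25

## 1 Introduction

A completely positive matrix is a sum of matrices $\mathbf f\mathbf f^\top$ with nonnegative vectors $\mathbf f$, and its cp-rank is the least number of terms in such a sum. Two kinds of estimates for this number have been studied. In terms of the order $n$, Carathéodory's theorem gives the upper bound $\binom{n+1}2$, and Bomze, Schachinger and Ullrich [4] showed that $n^2/2-O(n^{3/2})$ is attained. The error term was reduced to $O(n\log\log n)$ by Schachinger [9] and recently to $O(n)$ by Lavi [7]. In terms of the rank $k$, Hannah and Laffey [6] proved the bound $\binom{k+1}2$, and Barioli and Berman [1] found the sharp value $\binom{k+1}2-1$ for $k\ge2$. So a completely positive matrix of low rank has low cp-rank, whatever its order.

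Bomze and Dür [3] extended the cp-rank to arbitrary square matrices $\mathsf X$. They consider the distance $\delta_r(\mathsf X)$ from $\mathsf X$ to the matrices of cp-rank at most $r$, and define $\overline{\mathrm{cpr}}(\mathsf X)$ as the index at which this sequence becomes constant. Their model is the nonnegative rank, and their Example 3.3 shows that $\overline{\mathrm{cpr}}(\mathsf X)$ can be smaller than both the rank and the nonnegative rank. In this note, we ask how much *larger* it can be.

One might expect the rank bound to survive in some form, since the positive-semidefinite matrix nearest to $\mathsf X$ never has larger rank than $\mathsf X$. Algorithms for projecting onto the completely positive cone are given in [5, 10], but we know of no result relating the cp-rank of the projection to the rank of the input.

It turns out that there is a sharp threshold. If $\mathsf X$ has rank one, then $\overline{\mathrm{cpr}}(\mathsf X)\le2$ (Theorem 2.1). For every $n\ge30$, however, there is a real $n\times n$ matrix of rank at most two with

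$$\overline{\mathrm{cpr}}(\mathsf X)\ \ge\ \tfrac12n^2-\sqrt{10}\,n^{3/2}-13n \tag{1}$$

(Corollary 4.2). To leading order, rank two is therefore no restriction at all. The bound (1) also holds for a nonnegative matrix with four nonzero rows (Corollary 5.2), so the nonnegative rank gives no control either. For nonnegative matrices of rank two or three, we leave the question open.

The construction has two steps. We first find a quadratic form of high rank, but with at most two positive eigenvalues, whose projection has large cp-rank. We then trade its negative squares for additional coordinates, which brings the rank down. Several ingredients have earlier sources. Combining zeroes from different blocks, and choosing a generic point in the resulting face, follows [4]. The telescoping identity in Lemma 3.1 is a variant of Yarotsky's sawtooth representation of the square function [11]; see also [2]. Writing a sparse matrix as the positive part of a low-rank matrix is the theme of [8].

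**Notation** We write $\mathcal S_n$, $\mathcal{CP}$ and $\mathcal{COP}$ for the symmetric, completely positive and copositive matrices, and use the Frobenius inner product and norm. The entrywise positive part of $\mathsf X$ is $\mathsf X_+$, and $\bar{\mathsf X}:=\frac12(\mathsf X+\mathsf X^\top)$. The projection onto a closed convex cone $\mathcal K$ is $\Pi_{\mathcal K}$, and $\Pi:=\Pi_{\mathcal{CP}}$. We put $\mathrm{cpr}(\mathsf O):=0$. By [3, Theorems 2.6 and 3.1], we have $\overline{\mathrm{cpr}}(\mathsf X)=\mathrm{cpr}(\Pi\mathsf X)$ and

$$\mathsf Y=\Pi\mathsf X\iff \mathsf Y\in\mathcal{CP},\quad \mathsf Y-\bar{\mathsf X}\in\mathcal{COP},\quad\langle\mathsf Y,\mathsf Y-\bar{\mathsf X}\rangle=0. \tag{2}$$

Thus $\overline{\mathrm{cpr}}(\mathsf X)$ depends only on $\bar{\mathsf X}$, and padding with zero rows and columns does not change it.

The cp-rank is invariant under $\mathsf Y\mapsto\mathsf{DYD}$ for positive diagonal $\mathsf D$. The matrices of cp-rank at most $r$ form a closed set, because $\operatorname{tr}\mathsf Y$ bounds the factors of $\mathsf Y$. Hence $\mathrm{cpr}$ and $\overline{\mathrm{cpr}}$ are lower semicontinuous.

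## 2 Projection Results

We start with the case in which a bound does exist.

**Theorem 2.1** *If $\bar{\mathsf X}$ has at most one positive eigenvalue, in particular if $\operatorname{rank}\mathsf X\le1$, then $\overline{\mathrm{cpr}}(\mathsf X)\le2$. If in addition $\mathsf X$ is nonnegative, then $\overline{\mathrm{cpr}}(\mathsf X)\le1$.*

*Proof* If $\operatorname{rank}\mathsf X\le1$, the form $\mathbf x^\top\mathsf X\mathbf x$ vanishes on a hyperplane, so $\bar{\mathsf X}$ has at most one positive eigenvalue.

Write $\bar{\mathsf X}=\mathbf a\mathbf a^\top-\mathsf P$ with $\mathsf P$ positive-semidefinite. Take a minimal factorization $\mathsf Y:=\Pi\mathsf X=\sum_i\mathbf f_i\mathbf f_i^\top$, so that no two $\mathbf f_i$ are proportional. Put $|||\mathbf x|||^2:=\mathbf x^\top(\mathsf Y+\mathsf P)\mathbf x$. This defines a Euclidean norm on the range of $\mathsf Y$, which contains all $\mathbf f_i$. By (2), we have $|\mathbf a^\top\mathbf x|\le|||\mathbf x|||$ for $\mathbf x\ge\mathbf o$, with equality at every $\mathbf f_i$.

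If $(\mathbf a^\top\mathbf f_i)(\mathbf a^\top\mathbf f_j)\ge0$, then

$$|||\mathbf f_i+\mathbf f_j|||\ \ge\ |\mathbf a^\top(\mathbf f_i+\mathbf f_j)|\ =\ |||\mathbf f_i|||+|||\mathbf f_j|||,$$

which forces $i=j$. So there are at most two terms. For nonnegative $\mathsf X$, the Perron–Frobenius theorem allows us to choose $\mathbf a\ge\mathbf o$, and then there is at most one. □

**Example 2.2** The rank-one matrix $\mathsf X=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$ has $\Pi\mathsf X=\mathsf I_2$ by (2). So the bound two is attained.

Our lower bounds rest on two limiting arguments. The first is the usual penalty principle.

**Lemma 2.3** *Let $\mathcal K\subseteq\mathcal S_n$ be a closed convex cone, $\mathsf G\in\mathcal K^*$ and $\mathsf T\in\mathcal S_n$. Then $\Pi_{\mathcal K}(\mathsf T-\kappa\mathsf G)\to\Pi_{\mathcal K\cap\mathsf G^\perp}\mathsf T$ as $\kappa\to\infty$.*

*Proof* Call these projections $\mathsf Y_\kappa$ and $\mathsf Y^*$. Since $\mathsf Y_\kappa$ minimizes $\|\mathsf Y-\mathsf T\|^2+2\kappa\langle\mathsf G,\mathsf Y\rangle$ over $\mathcal K$, we have

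$$\|\mathsf Y_\kappa-\mathsf T\|^2+2\kappa\langle\mathsf G,\mathsf Y_\kappa\rangle\le\|\mathsf Y^*-\mathsf T\|^2.$$

So $\mathsf Y_\kappa$ is bounded. Each accumulation point lies in $\mathcal K\cap\mathsf G^\perp$ and is at least as close to $\mathsf T$ as $\mathsf Y^*$, hence equals $\mathsf Y^*$. □

The second shows that a term $-\mathsf R^\top\mathsf R$ with nonnegative $\mathsf R$ can be simulated by heavily weighted extra coordinates. It is essential that the negative entries in the new rows are not prescribed.

**Lemma 2.4** *Let $\mathsf S_0\in\mathcal S_N$ and $\mathsf R\in\mathbb R_+^{p\times N}$. Suppose that, for some index set $B$, the matrix $\mathsf S_0$ vanishes on $B\times B$ and all columns of $\mathsf R$ outside $B$ are zero. Let*

$$\mathsf Z_\varepsilon=\begin{bmatrix}\mathsf P_\varepsilon&\mathsf R_\varepsilon\\\mathsf R_\varepsilon^\top&\mathsf S_\varepsilon\end{bmatrix}\in\mathcal S_{p+N}\quad\text{with}\quad(\mathsf P_\varepsilon)_+\to\mathsf I_p,\quad(\mathsf R_\varepsilon)_+\to\mathsf R,\quad\mathsf S_\varepsilon\to\mathsf S_0$$

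*as $\varepsilon\searrow0$. Then for every small enough $\varepsilon$ there is a positive diagonal matrix $\mathsf L$ such that*

$$\overline{\mathrm{cpr}}(\mathsf L\mathsf Z_\varepsilon\mathsf L)\ \ge\ \overline{\mathrm{cpr}}(\mathsf S_0-\mathsf R^\top\mathsf R).$$

*Proof* Put $\mathsf S:=\mathsf S_0-\mathsf R^\top\mathsf R$, $\mathsf Y^*:=\Pi\mathsf S$ and $\mathsf C:=\mathsf Y^*-\mathsf S$. Let $L=L(\varepsilon)\to\infty$ so slowly that

$$L^2\|(\mathsf P_\varepsilon)_+-\mathsf I_p\|\to0\quad\text{and}\quad L\|(\mathsf R_\varepsilon)_+-\mathsf R\|\to0.$$

Put $\mathsf L:=L\mathsf I_p\oplus\mathsf I_N$ and $\|\mathsf W\|_L:=\|\mathsf{LWL}\|$. Then $\mathsf Y_\varepsilon:=\mathsf L^{-1}\Pi(\mathsf L\mathsf Z_\varepsilon\mathsf L)\mathsf L^{-1}$ minimizes $\|\mathsf Y-\mathsf Z_\varepsilon\|_L$ over $\mathcal{CP}$. We compare it with

$$\mathsf Y^0:=\begin{bmatrix}\mathsf I_p&\mathsf R\\\mathsf R^\top&\mathsf R^\top\mathsf R+\mathsf Y^*\end{bmatrix}\in\mathcal{CP}.$$

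Let $\mathsf Z_\varepsilon'$ arise from $\mathsf Z_\varepsilon$ by setting the negative entries in the first $p$ rows and columns to zero. For small $\varepsilon$, the matrix $\mathsf Y^0$ vanishes in all these positions. For reals $y\ge0>z$ we have $(y-z)^2\ge y^2+z^2$, with equality if $y=0$. Therefore

$$\|\mathsf Y_\varepsilon-\mathsf Z'_\varepsilon\|_L\ \le\ \|\mathsf Y^0-\mathsf Z'_\varepsilon\|_L\ \to\ \|\mathsf C\|.$$

So $\mathsf Y_\varepsilon$ is bounded, and every accumulation point has the form

$$\mathsf Y=\begin{bmatrix}\mathsf I_p&\mathsf R\\\mathsf R^\top&\mathsf W\end{bmatrix}\in\mathcal{CP}\quad\text{with}\quad\|\mathsf W-\mathsf S_0\|\le\|\mathsf C\|.$$

By lower semicontinuity, it suffices to show $\mathrm{cpr}(\mathsf Y)\ge\mathrm{cpr}(\mathsf Y^*)$ for each such $\mathsf Y$.

Take a minimal factorization of $\mathsf Y$ with vectors $(\mathbf a_i,\mathbf b_i)\in\mathbb R^p_+\times\mathbb R_+^N$, and put

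$$\mathsf W_1:=\sum_{\mathbf a_i\ne\mathbf o}\mathbf b_i\mathbf b_i^\top-\mathsf R^\top\mathsf R,\qquad\mathsf W_2:=\sum_{\mathbf a_i=\mathbf o}\mathbf b_i\mathbf b_i^\top.$$

The matrix $\mathsf W_1$ is a Schur complement of a positive-semidefinite matrix, hence positive-semidefinite. It is supported on $B\times B$, because $\mathsf R=\sum_i\mathbf a_i\mathbf b_i^\top$ vanishes outside $B$. Consequently,

$$\langle\mathsf W_1,\mathsf C\rangle=\langle\mathsf W_1,\mathsf Y^*+\mathsf R^\top\mathsf R\rangle\ge\langle\mathsf W_1,\mathsf Y^*\rangle\ge0.$$

By (2), we also have $\langle\mathsf W_2,\mathsf C\rangle\ge0=\langle\mathsf Y^*,\mathsf C\rangle$. Since $\mathsf W-\mathsf S_0=(\mathsf W_1+\mathsf W_2-\mathsf Y^*)+\mathsf C$, we obtain

$$\|\mathsf C\|^2\ \ge\ \|\mathsf W_1+\mathsf W_2-\mathsf Y^*\|^2+2\langle\mathsf W_1,\mathsf Y^*\rangle+\|\mathsf C\|^2.$$

Thus $\mathsf W_1+\mathsf W_2=\mathsf Y^*$ and $0=\langle\mathsf W_1,\mathsf Y^*\rangle\ge\|\mathsf W_1\|^2$. So $\mathsf W_2=\mathsf Y^*$, and the factorization has at least $\mathrm{cpr}(\mathsf Y^*)$ terms. □

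## 3 A Form With Two Positive Eigenvalues

Fix integers $t,m\ge2$ and put

$$\rho:=\binom t2(m-1)^2,\qquad N:=t(m+1)+3,\qquad p:=2t+2.$$

We write vectors in $\mathbb R^N$ as $\mathbf z=(u,\theta,y,\mathbf x^1,\dots,\mathbf x^t)$ with blocks $\mathbf x^b=(x^b_0,\dots,x^b_m)$. Let $B$ be the set of all coordinates except $u$ and $\theta$. Define the linear forms

$$M_b:=\sum_jx^b_j,\qquad E_b:=\sum_{j\text{ even}}x^b_j,\qquad\mu_b:=\sum_jj\,x^b_j,\qquad Q_b:=\sum_jj^2x^b_j,$$

and $\mu_{t+1}:=0$. For $0\le\eta<\frac1{2m}$, let $\Gamma_\eta$ be the cone of all $\mathbf z\ge\mathbf o$ satisfying the $p$ equations $c_i(\mathbf z)=\ell_i(\mathbf z)$, where

$$\begin{aligned}
c_1&:=y,&\ell_1&:=\theta,\\
c_2&:=\tfrac12(y+\eta\mu_1),&\ell_2&:=\tfrac12u,\\
c_{2b+1}&:=M_b,&\ell_{2b+1}&:=u,\\
c_{2b+2}&:=\tfrac12(E_b+\eta\mu_{b+1}),\qquad&\ell_{2b+2}&:=\tfrac14u\qquad(b=1,\dots,t).
\end{aligned}\tag{3}$$

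For each $\mathbf k\in\{1,\dots,m\}^t$, there is exactly one point $\mathbf z_\eta(\mathbf k)\in\Gamma_\eta$ with $u=1$ and with every $\mathbf x^b$ supported in $\{k_b-1,k_b\}$. Indeed, going down from $b=t$, the equations give $\mathbf x^b$ the total mass $1$ and the even mass $\frac12-\eta\mu_{b+1}\in(0,\frac12]$. Finally, they give $y=\theta=1-\eta\mu_1>0$. These points depend continuously on $\eta$, and

$$\mathbf z_0(\mathbf k)=(1,1,1,\mathbf d_{k_1},\dots,\mathbf d_{k_t})\quad\text{with}\quad\mathbf d_k:=\tfrac12(\mathbf e_{k-1}+\mathbf e_k).$$

Note that $u=0$ forces $\mathbf z=\mathbf o$ in $\Gamma_\eta$. So a point of $\Gamma_\eta$ whose blocks are each supported in two consecutive positions is a multiple of some $\mathbf z_\eta(\mathbf k)$.

These $m^t$ rays can be singled out by a form in which every monomial contains $u$ or $\theta$.

**Lemma 3.1** *For $0<\eta<\frac1{2m}$, the quadratic form*

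$$g_\eta(\mathbf z):=u\sum_{b=1}^t\eta^{2b}\left(Q_b-\tfrac14u\right)-(u-\theta)^2$$

*is nonnegative on $\Gamma_\eta$. Its zeroes in $\Gamma_\eta$ are the nonnegative multiples of the points $\mathbf z_\eta(\mathbf k)$.*

*Proof* Let $\chi(s)$ be $1$ for odd $s$ and $0$ for even $s$, and put

$$H_b:=\tfrac12\sum_{j,l}\big[(j-l)^2-\chi(j-l)\big]x^b_jx^b_l=M_bQ_b-\mu_b^2-E_b(M_b-E_b).$$

The bracket is zero for $|j-l|\le1$ and positive otherwise. So for $\mathbf x^b\ge\mathbf o$ we have $H_b\ge0$, with equality exactly if $\mathbf x^b$ is supported in two consecutive positions.

On $\Gamma_\eta$, we have $M_b=u$ and $E_b=\frac12u-\eta\mu_{b+1}$. Hence

$$H_b=u\left(Q_b-\tfrac14u\right)-\mu_b^2+\eta^2\mu_{b+1}^2.$$

The sum $\sum_b\eta^{2b}H_b$ telescopes. Since $\eta\mu_1=u-\theta$, it equals $g_\eta$ on $\Gamma_\eta$. □

Next, we choose the matrix which our projection will approximate. Take positive probability vectors $\pi^1,\dots,\pi^t\in\mathbb R^m$ such that the numbers $\pi^b_k$ with $k<m$ are algebraically independent over $\mathbb Q$. Put

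$$\pi(\mathbf k):=\prod_b\pi^b_{k_b},\qquad\bar{\mathbf x}^b:=\sum_k\pi^b_k\mathbf d_k>\mathbf o.$$

Let $\mathsf D$ be the diagonal matrix with entries $1$ at $u,\theta,y$ and $(\bar x^b_j)^{-1/2}$ at $x^b_j$. For a quadratic form $q$, let $[q]\in\mathcal S_N$ be defined by $(\mathsf D\mathbf z)^\top[q]\,(\mathsf D\mathbf z)=q(\mathbf z)$. Finally, put

$$\mathsf F_\eta(\mathbf k):=\mathsf D\mathbf z_\eta(\mathbf k)\mathbf z_\eta(\mathbf k)^\top\mathsf D,\qquad\mathcal F_\eta:=\operatorname{cone}\{\mathsf F_\eta(\mathbf k)\}_{\mathbf k},\qquad\mathsf Y_0:=\sum_{\mathbf k}\pi(\mathbf k)\mathsf F_0(\mathbf k).$$

**Lemma 3.2** *We have:*

(a) $\mathrm{cpr}(\mathsf Y_0)\ge\rho$.

(b) *There is a linear form $\omega$ such that $\mathsf T:=[u\,\omega]$ satisfies $\Pi_{\mathcal F_\eta}\mathsf T\to\mathsf Y_0$ as $\eta\searrow0$.*

*Proof* (a) Put $\mathsf W:=\mathsf D^{-1}\mathsf Y_0\mathsf D^{-1}$. Every vector in a cp-factorization of $\mathsf W$ lies in the range of $\mathsf W$, and hence in $\Gamma_0$. Its blocks are supported in two consecutive positions, since $\mathsf W$ vanishes at $(x^b_j,x^b_l)$ for $|j-l|\ge2$. So the factorization reads

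$$\mathsf W=\sum_{i=1}^r\lambda_i\,\mathbf z_0(\mathbf k^i)\mathbf z_0(\mathbf k^i)^\top.$$

The vectors $\mathbf z_0(\mathbf k)$ are rational, so all entries of $\mathsf W$ lie in the $\mathbb Q$-span of $\lambda_1,\dots,\lambda_r$.

For $b<b'$, the $(b,b')$-block of $\mathsf W$ is $\bar{\mathbf x}^b(\bar{\mathbf x}^{b'})^\top$. As the $\mathbf d_k$ are rational and linearly independent, $\pi^b$ is a rational linear function of $\bar{\mathbf x}^b$. The span therefore contains the $\rho$ products $\pi^b_k\pi^{b'}_{k'}$ with $b<b'$ and $k,k'<m$. These are linearly independent over $\mathbb Q$, so $r\ge\rho$.

(b) Fix $\mathbf k$, and let $\mathbf k'$ be random with distribution $\pi$. Then

$$\langle\mathsf F_0(\mathbf k),\mathsf Y_0\rangle=\mathbb E\Big(3+\sum_b\xi_b\Big)^2,\qquad\xi_b:=\sum_j\frac{(\mathbf d_{k_b})_j(\mathbf d_{k'_b})_j}{\bar x^b_j}.$$

The $\xi_b$ are independent with mean $1$, and the variance $s_b(k_b)$ of $\xi_b$ depends on $\mathbf k$ only through $k_b$. So the expectation equals $(3+t)^2+\sum_bs_b(k_b)$. By linear independence of the $\mathbf d_k$, this is $\omega(\mathbf z_0(\mathbf k))$ for a linear form $\omega$ which does not depend on $\mathbf k$. Thus $\mathsf T-\mathsf Y_0$ is orthogonal to $\mathcal F_0$. As $\mathsf Y_0\in\mathcal F_0$, we get $\Pi_{\mathcal F_0}\mathsf T=\mathsf Y_0$.

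Now write $\Pi_{\mathcal F_\eta}\mathsf T=\sum_{\mathbf k}\lambda_{\mathbf k}\mathsf F_\eta(\mathbf k)$ with $\lambda_{\mathbf k}\ge0$. The $(u,u)$-entry of this matrix is $\sum_{\mathbf k}\lambda_{\mathbf k}\le\|\mathsf T\|$, so all accumulation points as $\eta\searrow0$ lie in $\mathcal F_0$. Comparison with $\sum_{\mathbf k}\pi(\mathbf k)\mathsf F_\eta(\mathbf k)\to\mathsf Y_0$ shows that they are at least as close to $\mathsf T$ as $\mathsf Y_0$. Hence they equal $\mathsf Y_0$. □

**Proposition 3.3** *There are $\eta\in(0,\frac1{2m})$, $\lambda>0$, $\mathsf A\in\mathcal S_2$ and reals $\sigma_\nu$ $(\nu\in B)$ such that the form*

$$q_0(\mathbf z):=\begin{bmatrix}u&\theta\end{bmatrix}\mathsf A\begin{bmatrix}u\\\theta\end{bmatrix}+2u\sum_{\nu\in B}\sigma_\nu z_\nu+2\lambda^2\theta y \tag{4}$$

*satisfies $\overline{\mathrm{cpr}}\big([\,q_0-\lambda^2\sum_ic_i^2\,]\big)\ge\rho$.*

*Proof* We use lower semicontinuity of the cp-rank three times. By Lemma 3.2, we can fix $\eta>0$ with $\mathrm{cpr}(\Pi_{\mathcal F_\eta}\mathsf T)\ge\rho$.

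Put $h:=\sum_i(c_i-\ell_i)^2$ and $\mathcal K:=\mathcal{CP}\cap[h]^\perp$. This cone consists of the sums of matrices $\mathsf D\mathbf z\mathbf z^\top\mathsf D$ with $\mathbf z\in\Gamma_\eta$. By Lemma 3.1, we have $[g_\eta]\in\mathcal K^*$ and $\mathcal K\cap[g_\eta]^\perp=\mathcal F_\eta$. So Lemma 2.3 gives a $\kappa$ with $\mathrm{cpr}\big(\Pi_{\mathcal K}[u\omega-\kappa g_\eta]\big)\ge\rho$.

Applying Lemma 2.3 again, now to $\mathcal{CP}$ and $[h]$, we find $\lambda>0$ with

$$\overline{\mathrm{cpr}}\big([u\omega-\kappa g_\eta-\lambda^2h]\big)\ge\rho.$$

The form in brackets is $q_0-\lambda^2\sum_ic_i^2$ with

$$q_0:=u\omega-\kappa g_\eta+\lambda^2\sum_i(2c_i\ell_i-\ell_i^2).$$

Every monomial of $q_0$ contains $u$ or $\theta$. The only product of $\theta$ with a coordinate in $B$ comes from $2\lambda^2c_1\ell_1=2\lambda^2\theta y$. So $q_0$ has the shape (4). □

## 4 Rank-Two Results

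The form in Proposition 3.3 is negative-semidefinite on the subspace $u=\theta=0$, so it has at most two positive eigenvalues. It remains to remove the $p$ negative squares. This is possible because each variable occurs in at most three *consecutive* forms $c_i$.

**Theorem 4.1** *For all $t,m\ge2$, there is a real matrix $\mathsf X$ of order $t(m+3)+5$ with*

$$\operatorname{rank}\mathsf X\le2\quad\text{and}\quad\overline{\mathrm{cpr}}(\mathsf X)\ge\binom t2(m-1)^2.$$

*Moreover, $\bar{\mathsf X}=\mathsf U^\top\mathsf U-\mathsf V^\top\mathsf V$, where $\mathsf U$ and $\mathsf V$ have two rows each and positive entries.*

*Proof* Take the data from Proposition 3.3. Let $\mathsf S_0$ and $\mathsf R$ be defined by $\mathbf z^\top\mathsf S_0\mathbf z=q_0(\mathbf z)$ and $(\mathsf R\mathbf z)_i=\lambda c_i(\mathbf z)$. Then $\mathsf S_0$ vanishes on $B\times B$, the matrix $\mathsf R$ is nonnegative and vanishes outside $B$, and

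$$\overline{\mathrm{cpr}}\big(\mathsf D^{-1}(\mathsf S_0-\mathsf R^\top\mathsf R)\mathsf D^{-1}\big)\ge\rho. \tag{5}$$

We first represent each column $\nu\in B$ of $\mathsf R$ by a polynomial $\varphi_\nu(i)=\alpha_\nu+\beta_\nu i-\gamma_\nu i^2$.

By (3), the column $\nu=x^b_j$ has the entry $\lambda$ in row $2b+1$, entries in $[0,\lambda/2]$ in rows $2b$ and $2b+2$, and zeroes elsewhere. Let $\varphi_\nu$ interpolate these three values. It is concave, and

$$\varphi_\nu(2b+3)=\varphi_\nu(2b)-3\lambda+3\varphi_\nu(2b+2)\le-\lambda.$$

In the same way, $\varphi_\nu(2b-1)\le-\lambda$. So $\varphi_\nu\le-\lambda$ at all integers other than the three nodes.

The column $\nu=y$ is $(\lambda,\lambda/2,0,\dots,0)^\top$. Here we take, with a small parameter $\varepsilon>0$,

$$\varphi_y(i):=\tfrac\lambda2(3-i)-\tfrac{\lambda^2}\varepsilon(i-1)(i-2).$$

For small $\varepsilon$ and all $\nu\in B$, we now have

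$$\varphi_\nu(i)_+=R_{i\nu}\quad(1\le i\le p),\qquad\varphi_\nu(p+1)\le-\lambda. \tag{6}$$

Next, equip $\mathbb R^4$ with the bilinear form of signature $(2,2)$

$$\mathbf v*\mathbf w:=v_1w_3+v_3w_1+v_2w_4+v_4w_2.$$

For $\nu\in B$ and $1\le i\le p+1$, define

$$\begin{aligned}
\mathbf v_u&:=(1,\,0,\,\tfrac12A_{11},\,\tfrac12A_{12}),&\mathbf v_\theta&:=(0,\,1,\,\tfrac12A_{12},\,\tfrac12A_{22}),\\
\mathbf v_\nu&:=(-\varepsilon^4\alpha_\nu,\,-\varepsilon^2\beta_\nu,\,\sigma_\nu,\,\varepsilon\gamma_\nu),\qquad&\mathbf n_i&:=(\varepsilon^5i^3,\,-\varepsilon^3i^2,\,-1,\,-\varepsilon^2i).
\end{aligned}$$

As $\varepsilon\searrow0$, we have $\mathbf v_y\to(0,0,\sigma_y,\lambda^2)$, and $\mathbf v_\nu\to(0,0,\sigma_\nu,0)$ for the other $\nu\in B$. By (4), the $*$-Gram matrix of the $N$ vectors $\mathbf v_u,\mathbf v_\theta,\mathbf v_\nu$ therefore tends to $\mathsf S_0$. Direct calculation gives

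$$\begin{aligned}
\mathbf n_i*\mathbf n_l&=-\varepsilon^5(i-l)^2(i+l),\qquad&\mathbf n_i*\mathbf v_\nu&=\varepsilon^4\varphi_\nu(i)+\varepsilon^5i^3\sigma_\nu,\\
\mathbf n_i*\mathbf v_u&=-1+O(\varepsilon^3),&\mathbf n_i*\mathbf v_\theta&=-\varepsilon^2i+O(\varepsilon^3).
\end{aligned}\tag{7}$$

For $i\le p$, put $\mathbf w_i:=\varepsilon^{-4}\mathbf n_i-(\frac12\varepsilon^4,0,0,0)$. Then (7) yields

$$\mathbf w_i*\mathbf w_l=1-\varepsilon^{-3}(i-l)^2(i+l),\qquad\mathbf w_i*\mathbf v_\nu=\varphi_\nu(i)+O(\varepsilon)\quad(\nu\in B),$$

while $\mathbf w_i*\mathbf v_u$ and $\mathbf w_i*\mathbf v_\theta$ tend to $-\infty$.

Divide each vector $\mathbf v_\nu$ by the corresponding diagonal entry of $\mathsf D$. By (6), the Gram matrix $\mathsf Z_\varepsilon$ of $\mathbf w_1,\dots,\mathbf w_p$ and the $N$ vectors $\mathbf v$ then satisfies the assumptions of Lemma 2.4 for $\mathsf D^{-1}\mathsf S_0\mathsf D^{-1}$ and $\mathsf R\mathsf D^{-1}$. In view of (5), we can fix a small $\varepsilon$ and rescale the vectors by positive factors so that their Gram matrix $\mathsf Z$ has $\overline{\mathrm{cpr}}(\mathsf Z)\ge\rho$.

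Call the rescaled vectors $\mathbf r_1,\dots,\mathbf r_{p+N}$, and put

$$X_{il}:=2(r_{i1}r_{l3}+r_{i2}r_{l4}).$$

Then $\mathsf X$ has order $p+N=t(m+3)+5$ and rank at most two, and $\bar{\mathsf X}=\mathsf Z$.

For the last assertion, note that $\mathbf n_{p+1}*\mathbf n_{p+1}=0$. If $\varepsilon$ was chosen small enough, then (6) and (7) show that $a_i:=-\mathbf n_{p+1}*\mathbf r_i>0$ for all $i$. Complete $-\mathbf n_{p+1}$ to a hyperbolic pair, and diagonalize the form on the orthogonal complement of this pair. This gives vectors $\mathbf b,\mathbf c,\mathbf d$ with

$$\mathsf Z=\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top+\mathbf c\mathbf c^\top-\mathbf d\mathbf d^\top.$$

Let $\mathsf U$ have the rows $\frac12(s\mathbf a+\mathbf b/s)\pm\mathbf c/\sqrt2$, and let $\mathsf V$ have the rows $\frac12(s\mathbf a-\mathbf b/s)\pm\mathbf d/\sqrt2$. Then $\mathsf Z=\mathsf U^\top\mathsf U-\mathsf V^\top\mathsf V$, and both matrices are positive for large $s$. □

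**Corollary 4.2** *For every $n\ge30$, some real $n\times n$ matrix of rank at most two satisfies (1). Hence, for each $k\ge2$, the maximum of $\overline{\mathrm{cpr}}$ over real $n\times n$ matrices of rank at most $k$ is $\frac12n^2+O(n^{3/2})$.*

*Proof* Take $t:=\lceil\sqrt{n/10}\,\rceil$ and $m:=\lfloor(n-9)/t\rfloor-3$. Then $t,m\ge2$, and the matrix of Theorem 4.1 has order at most $n-4$. We pad it with zeroes. Since $t(m-1)\ge n-5t-8\ge0$, we get

$$\rho\ \ge\ \tfrac12\Big(1-\frac1t\Big)(n-5t-8)^2\ \ge\ \frac{n^2}2-\frac{n^2}{2t}-(5t+8)n,$$

which is at least the right-hand side of (1). The upper bound is $\binom{n+1}2$. □

For positive-semidefinite approximations of a rank-two matrix, nothing is gained beyond two factors. For the matrices above, each of nearly $n^2/2$ nonnegative factors improves the fit.

**Corollary 4.3** *The matrix of Theorem 4.1 satisfies $\delta_1(\mathsf X)>\delta_2(\mathsf X)>\dots>\delta_\rho(\mathsf X)$.*

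*Proof* Suppose that $\delta_r(\mathsf X)=\delta_{r+1}(\mathsf X)$, and let $\mathsf Y$ attain $\delta_r(\mathsf X)$. Then neither $\mathsf Y+s\mathbf x\mathbf x^\top$ nor $s\mathsf Y$ is closer to $\mathsf X$, for any $s\ge0$ and $\mathbf x\ge\mathbf o$. Differentiating in $s$ gives the conditions in (2). So $\mathsf Y=\Pi\mathsf X$ and $r\ge\rho$. □

## 5 Nonnegative Matrices

The matrices of Theorem 4.1 have negative entries. These can be removed at the price of four more coordinates.

**Theorem 5.1** *Let $\mathsf X\in\mathbb R^{n\times n}$ satisfy $\Pi\mathsf X\ne\mathsf O$ and $\bar{\mathsf X}=\mathsf U^\top\mathsf U-\mathsf V^\top\mathsf V$ with positive $\mathsf U,\mathsf V\in\mathbb R^{2\times n}$. Then there is a nonnegative matrix $\mathsf X'$ of order $n+4$ with four nonzero rows such that $\overline{\mathrm{cpr}}(\mathsf X')\ge\overline{\mathrm{cpr}}(\mathsf X)$.*

*Proof* Put $\mathsf Y:=\Pi\mathsf X$ and $\mathsf C:=\mathsf Y-\bar{\mathsf X}$. For $\tau>0$, let

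$$\mathsf Y':=\begin{bmatrix}\tau\mathsf U\\\mathsf I_n\end{bmatrix}\mathsf Y\begin{bmatrix}\tau\mathsf U^\top&\mathsf I_n\end{bmatrix}\in\mathcal{CP},$$

so that $\mathrm{cpr}(\mathsf Y')=\mathrm{cpr}(\mathsf Y)$. Let $\mathsf C'$ be the matrix of the form

$$(\mathbf s,\mathbf x)\mapsto\mathbf x^\top\mathsf C\mathbf x+\|\mathbf s/\tau-\mathsf U\mathbf x\|^2\quad\text{on }\mathbb R^2\times\mathbb R^n.$$

Then $\mathsf C'$ is copositive and orthogonal to $\mathsf Y'$. By (2), we have $\Pi(\mathsf Y'-\mathsf C')=\mathsf Y'$. Moreover, $\mathsf Y'-\mathsf C'=\mathsf S_0-\mathsf R^\top\mathsf R$ with

$$\mathsf S_0:=\begin{bmatrix}\tau^2\mathsf{UYU}^\top-\tau^{-2}\mathsf I_2&\tau\mathsf{UY}+\tau^{-1}\mathsf U\\(\tau\mathsf{UY}+\tau^{-1}\mathsf U)^\top&\mathsf O\end{bmatrix},\qquad\mathsf R:=\begin{bmatrix}\mathsf O&\mathsf V\end{bmatrix}.$$

Since $\mathsf{UYU}^\top$ has positive entries, we can fix $\tau$ so large that $\mathsf S_0$ is nonnegative.

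Apply Lemma 2.4 to the constant family $\mathsf Z_\varepsilon=\begin{bmatrix}\mathsf I_2&\mathsf R\\\mathsf R^\top&\mathsf S_0\end{bmatrix}$, with $B$ the last $n$ indices. This yields a nonnegative symmetric matrix $\begin{bmatrix}\mathsf H&\mathsf K\\\mathsf K^\top&\mathsf O\end{bmatrix}$ with $\mathsf H\in\mathcal S_4$, whose nonsymmetric cp-rank is at least $\mathrm{cpr}(\mathsf Y)$. It is the symmetric part of

$$\mathsf X':=\begin{bmatrix}\mathsf H&2\mathsf K\\\mathsf O&\mathsf O\end{bmatrix}.\qquad\square$$

**Corollary 5.2** *For every $n\ge30$, some nonnegative $n\times n$ matrix with four nonzero rows satisfies (1). In particular, $\overline{\mathrm{cpr}}$ is not bounded by any function of the nonnegative rank.*

*Proof* Apply Theorem 5.1 to the matrix of order at most $n-4$ from the proof of Corollary 4.2, and pad with zeroes. □

**Remark 5.3** The examples are not isolated. By lower semicontinuity, (1) persists under small perturbations of the factors of $\mathsf X$, and $\overline{\mathrm{cpr}}$ is invariant under positive scalar multiples. So the matrix in Corollary 4.2 can be taken to be integral. Likewise, (1) holds for a matrix with positive integer entries and nonnegative rank at most four. On the other hand, our matrices arise from successive limits and are badly scaled. We obtain no lower bound on the size of the decrements in Corollary 4.3.

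**Remark 5.4** For real matrices, Theorem 2.1 and Corollary 4.2 determine the maximum of $\overline{\mathrm{cpr}}$ to leading order for every rank. For nonnegative matrices, Theorem 2.1 and Corollary 5.2 do so when the rank, or the nonnegative rank, is one or at least four. The values two and three remain open. We also do not know whether the error term in (1) can be reduced to $O(n)$, as it can without a rank constraint [7].
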